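\documentclass[10pt,conference]{IEEEtran}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\defeq}{\triangleq}
\newcommand{\dv}{d_{\mathrm{v}}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\muT}{\mu_{\mathrm{T},W}}
\newcommand{\estat}{\hfill$\square$}

\begin{document}

\title{A Level-Set Proof of the Thresholding Theorem \\
       for LP Decoding of LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a low-density parity-check code is used on the binary-input
Gaussian channel, and that the log-likelihood ratios are truncated before
linear programming (LP) decoding. Feldman, Koetter, and Vontobel showed that,
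for suitable regular codes and high enough SNR, the block error probability is
then exponentially small in the block length. How little is needed to prove
this? We give a short, self-contained proof without dual witnesses or
matchings. Its core is one count of edges, integrated over the level sets of a
pseudo-codeword. Repeating the count shows that, for regular Tanner graphs of
fixed degrees, any fixed expansion parameter above $1/2$ gives the same
conclusion at high enough SNR, and also lets the LP decoder correct a constant
fraction of bit flips.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear programming (LP) decoder for a low-density parity-check (LDPC) code
can be misled by pseudo-codewords, which are feasible points of the linear
program that need not be codewords. On the Gaussian channel, a sublinear
number of very noisy symbols can make such a point attractive. Feldman,
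Koetter, and Vontobel~\cite{FKV} discovered that, for suitable codes, limiting
the size of the decoder's inputs removes this weakness. This paper gives a
simpler proof of their theorem, in their communication setup:

\begin{itemize}

\item A codeword $\vx$ of a binary linear code of length $n$ is mapped to the
  symbols $\bar x_i \defeq 1-2x_i$, where $i\in[n]\defeq\{1,\ldots,n\}$.

\item The channel outputs $\bar x_i+z_i$, where the $z_i$ are independent
  Gaussians with mean $0$ and variance $\sigma^2$.

\item The log-likelihood ratios (LLRs) are scaled by $\sigma^2/2$, which makes
  them equal to $\lambda_i=\bar x_i+z_i$.

\item For a fixed $W>0$, the LP decoder receives the thresholded LLRs
  \[
    \lambda'_i\defeq\muT(\lambda_i)\defeq\max\{-W,\min\{\lambda_i,W\}\}.
  \]

\item The resulting block error probability is called $P_W(n)$. Ties are
  counted as errors.

\end{itemize}

The theorem of~\cite{FKV} says that, for every $W>0$, every $r<1$, and small
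enough $\sigma^2$, some family of regular LDPC codes of rate at least $r$ has
exponentially small $P_W(n)$. The original proof follows~\cite{FMSSW}. It
enlarges the set $U$ of noisy positions, bounds the size of the enlarged set,
finds a matching for it, and turns the matching into a solution of the dual
linear program. Viderman's simplification~\cite{Vid} of~\cite{FMSSW} retains
these four steps. An argument of Berinde et al.~\cite{BGIKS} from compressed
sensing offers a route without duality, which treats the largest coordinates
first and then the remaining ones block by block.

All of these arguments have to work around the fact that a Tanner graph
expands only small sets, whereas a pseudo-codeword may have large support. We
avoid the issue by looking only at the checks adjacent to $U$. When $U$ is
small, these checks have so few edges that the inequality expressing
expansion, restricted to them, holds trivially for large sets. It therefore
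holds for \emph{all} sets, and we can integrate it over the level sets of any
pseudo-codeword. The outcome is that $U$ carries little of the
pseudo-codeword's mass, and the theorem follows at once.

Sec.~\ref{sec:lp} derives the two elementary facts about LP decoding that we
need. Sec.~\ref{sec:exp} introduces expansion and compares our argument with
the earlier ones. Sec.~\ref{sec:thr} states the theorem of~\cite{FKV} and an
extension. The theorem is proved in Sec.~\ref{sec:proof1}, including the
existence of the graphs, and the extension in Sec.~\ref{sec:proof2}. Neither
proof relies on a cited result.

\section{LP Decoding}
\label{sec:lp}

A Tanner graph has variable nodes $[n]$ and a set of check nodes. It is
$(\dv,\dc)$-regular if all variable nodes have degree $\dv$ and all check
nodes have degree $\dc$. It then has $n\dv/\dc$ checks, so its code has rate
at least $1-\dv/\dc$. We write $N(\cdot)$ for the set of neighbors of a node
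or of a set of nodes, and $\vomega(S)\defeq\sum_{i\in S}\omega_i$ for
$S\subseteq[n]$.

For a check $j$, let $\cC_j$ consist of the words in $\{0,1\}^n$ that have
even weight on $N(j)$. The fundamental polytope~\cite{FWK,KV} is
\[
  \cP\defeq\bigcap_j\operatorname{conv}(\cC_j)\subseteq[0,1]^n,
\]
and its points are the pseudo-codewords. The LP decoder minimizes
$\sum_i\lambda'_i\xi_i$ over $\vxi\in\cP$. It succeeds when the transmitted
codeword is the only minimizer.

The following two facts are standard~\cite{FWK,KV}. First, every
$\vomega\in\cP$ and every check $j$ satisfy
\begin{equation}
  \max_{i\in N(j)}\omega_i\leq\tfrac12\,\vomega(N(j)).
  \label{eq:check}
\end{equation}
Indeed, for each $i\in N(j)$ the linear inequality
$2\omega_i\leq\vomega(N(j))$ holds on $\cC_j$, and hence on its convex hull.

Second, when $\vx$ is transmitted, the decoder succeeds if the numbers
$\gamma_i\defeq\bar x_i\lambda'_i$ satisfy
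\begin{equation}
  \sum_i\gamma_i\omega_i>0
  \quad\text{for all }\vomega\in\cP\setminus\{\mathbf 0\}.
  \label{eq:success}
\end{equation}
To see this, take $\vxi\in\cP\setminus\{\vx\}$ and put
$\omega_i\defeq\bar x_i(\xi_i-x_i)$. On binary words, the affine map
$\vxi\mapsto\vomega$ adds $\vx$ modulo $2$, so it preserves each $\cC_j$.
Hence $\vomega\in\cP\setminus\{\mathbf 0\}$, and
$\sum_i\lambda'_i(\xi_i-x_i)=\sum_i\gamma_i\omega_i>0$.

\section{Expansion and its Implications}
\label{sec:exp}

\begin{definition}
  Let $0<\alpha\leq1$. A Tanner graph is an \emph{$(\alpha n,\beta)$-expander}
  if $|N(S)|\geq\beta|S|$ whenever $S\subseteq[n]$ and $|S|\leq\alpha n$. For
  variable degree $\dv$, we call $\delta\defeq\beta/\dv$ the \emph{expansion
  parameter}. \estat
\end{definition}

\begin{definition}
  The number of \emph{collisions} of a set $S\subseteq[n]$ at a check $j$ is
  $c_j(S)\defeq\max\{|S\cap N(j)|-1,\,0\}$. \estat
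\end{definition}

Counting the edges that leave $S$ gives $\sum_jc_j(S)=\dv|S|-|N(S)|$. Thus a
regular graph is an $(\alpha n,\dv-\kappa)$-expander precisely when
\begin{equation}
  \sum_jc_j(S)\leq\kappa|S|
  \quad\text{whenever }|S|\leq\alpha n.
  \label{eq:expand}
\end{equation}

We will deduce from~\eqref{eq:expand} that $\vomega(U)$ is a small fraction of
$\|\vomega\|_1$ for all $\vomega\in\cP$ and all small sets $U$. This type of
conclusion is known. Khajehnejad et al.~\cite{KDHVB} call it the fundamental
cone property and use it to handle perturbed LLRs. Bazzi and Audah~\cite{BA}
obtain an arbitrarily small fraction for expanders of bounded degree with
$\delta>2/3$ and $\delta\dv$ an integer. For expanders, both papers rely on
the dual witnesses of~\cite{FMSSW}.

The argument closest to ours is that of Berinde et al.~\cite{BGIKS}. It
concerns real vectors in the kernel of an expander's adjacency matrix, but it
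can be adapted to pseudo-codewords; see~\cite{DSV} for the link between the
two settings. Their Lemma~9 sorts the coordinates of a sparse vector and
bounds a weighted count of collisions, which yields a restricted isometry
property. Their Lemma~16 then cuts a general kernel vector into sorted blocks,
applies that property to the first block, applies expansion again to the union
of the first block with each later one, and bounds the entries of each block
by the average of its predecessor.

We take the idea of counting collisions from~\cite{BGIKS}, and our integral is
the usual layer-cake form of their sorted sum. Our addition is
inequality~\eqref{eq:local} below. It lets the first of these steps handle
the whole vector, so the restricted isometry property, the blocks, and the
second use of expansion all disappear.

\section{Thresholding}
\label{sec:thr}

Here is the main theorem of~\cite{FKV}, in a slightly more explicit form.
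Logarithms are natural.

\begin{theorem}
  \label{th:main}
  Let $W>0$ and $0<r<1$. Choose any integers $\dv>\max\{8,\,8W+4\}$ and
  $\dc\geq\dv/(1-r)$. There are a constant $\rho>0$ and, for every positive
  multiple $n$ of $\dc$, a $(\dv,\dc)$-regular Tanner graph whose code has
  length $n$ and rate at least $r$, such that for all $\sigma^2>0$,
  \begin{equation}
    P_W(n)\leq2^n\exp\Big(-\frac{\rho n}{8\sigma^2}\Big).
    \label{eq:bound}
  \end{equation}
  In particular, $\liminf_{n\to\infty}-\frac1n\log P_W(n)>0$ along this family
  whenever $\sigma^2<\rho/(8\log2)$.
\end{theorem}

\begin{IEEEproof}
  This is the content of Sec.~\ref{sec:proof1}.
\end{IEEEproof}

As explained in~\cite{FKV}, this bound should be set against the canonical
completion of Koetter and Vontobel~\cite{KV}. For fixed $3\leq\dv<\dc$, every
$(\dv,\dc)$-regular graph has a nonzero pseudo-codeword with
$\|\vomega\|_1^2/\|\vomega\|_2^2=O(n^b)$, where $b<1$ depends only on the
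degrees. For fixed $\sigma^2$, the Gaussian variable $\sum_i(1+z_i)\omega_i$
is then negative with probability at least $\exp(-O(n^b))$. Without
thresholding, the error exponent is therefore zero.

For $W\geq1$, our condition on the degree is $\dv>8W+4$, compared with
$\dv>16W+8$ in~\cite{FKV}. On the other hand, for a graph that expands sets of
size up to $\alpha n$, our proof tolerates $\alpha n/(\dv\dc)$ noisy
positions, while that of~\cite{FKV} tolerates roughly $\alpha n/2$. This
affects only how small $\sigma^2$ must be, which the theorem of~\cite{FKV}
leaves unspecified.

Repeating our argument removes the dependence of the graph on $W$. The
following extension is not needed for Th.~\ref{th:main}.

\begin{theorem}
  \label{th:half}
  Fix $\dv$, $\dc$, $0<\alpha\leq1$, and $1/2<\delta<1$. The following hold
  for every $(\dv,\dc)$-regular $(\alpha n,\delta\dv)$-expander.
  \begin{itemize}
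  \item[(a)] Given hard decisions $\lambda'_i\in\{+1,-1\}$, the LP decoder
    corrects every pattern of at most $\rho_0n$ bit flips, where $\rho_0>0$
    depends only on $\dv,\dc,\alpha,\delta$.
  \item[(b)] For every $W>0$, the bound~\eqref{eq:bound} holds with some
    $\rho>0$ that depends only on $\dv,\dc,\alpha,\delta,W$.
  \end{itemize}
  Moreover, for any $3\leq\dv<\dc$ there are $\alpha>0$ and $\delta>1/2$ for
  which such expanders exist at every length divisible by $\dc$.
\end{theorem}

\begin{IEEEproof}
  This is the content of Sec.~\ref{sec:proof2}.
\end{IEEEproof}

So at high enough SNR, thresholding helps suitable long codes for every pair
of degrees covered by the canonical completion bound, including $(3,6)$.

The conclusion of part~(a) was proved, with a better constant, for
$\delta>2/3+1/(3\dv)$ in~\cite{FMSSW} and for $\delta>2/3$ in~\cite{Vid}, in
both cases with $\delta\dv$ an integer. A different decoder works for
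$\delta>2/3-1/(6\dv)$, while at $\delta=1/2$ the minimum distance can
be~$2$~\cite{VidLin}. Viderman~\cite{Vid} asked whether every regular expander
code with $\delta>1/2$ can be decoded from a constant fraction of errors in
polynomial time. For fixed degrees the linear program has $O(n)$ constraints,
so part~(a) gives a positive answer. We do not know of an earlier one.

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof1}

We begin with the graphs. Their existence is classical
(see~\cite{SS,BM}); for completeness we carry out the usual union bound in
Gallager's ensemble~\cite{Gal}.

\begin{proposition}
  \label{prop:exist}
  Let $\dv,\dc$ be positive integers and $\kappa>1$. Define $\alpha>0$ by
  $e\,2^{\dv}\dc^{\kappa}\alpha^{\kappa-1}=1/3$. For every positive multiple
  $n$ of $\dc$, some $(\dv,\dc)$-regular Tanner graph
  satisfies~\eqref{eq:expand}.
\end{proposition}

\begin{IEEEproof}
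  Place the $n$ variable nodes by a uniformly random bijection into $n$ slots
  that are grouped into checks of $\dc$ slots each. Do this in $\dv$
  independent rounds, with new checks in each round. The resulting graph is
  $(\dv,\dc)$-regular.

  Fix a set $S$ of size $s\leq\alpha n$, and note that $s\dc<n$ because
  $\alpha<1/\dc$. Reveal the $\dv s$ placements of its elements one at a time.
  Then $\sum_jc_j(S)$ counts the placements into a check that already holds an
  element of $S$. If $k<s$ elements have been placed in the current round, the
  next placement is of this kind with conditional probability at most
  $(k\dc-k)/(n-k)\leq s\dc/n$. There are $2^{\dv s}$ subsets of the
  placements, so $S$ violates~\eqref{eq:expand} with probability at most
  $2^{\dv s}(s\dc/n)^{\kappa s}$. Since $\binom ns\leq(en/s)^s$, the
  probability that some $S$ violates~\eqref{eq:expand} is at most
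  \[
    \sum_{1\leq s\leq\alpha n}
      \Big(e\,2^{\dv}\dc^{\kappa}\,(s/n)^{\kappa-1}\Big)^s
    \leq\sum_{s\geq1}3^{-s},
  \]
  which is less than $1$.
\end{IEEEproof}

The next proposition replaces the enlarged set, the matching, and the dual
witness.

\begin{proposition}
  \label{prop:key}
  Suppose that a $(\dv,\dc)$-regular Tanner graph satisfies~\eqref{eq:expand}
  with $\kappa\geq1$. If $U\subseteq[n]$ and $|U|\leq\alpha n/(\dv\dc)$, then
  \[
    \vomega(U)\leq\frac{2\kappa}{\dv}\,\|\vomega\|_1
    \quad\text{for all }\vomega\in\cP.
  \]
\end{proposition}

\begin{IEEEproof}
  We claim that
  \begin{equation}
    \sum_{j\in N(U)}c_j(S)\leq\kappa|S|
    \quad\text{for \emph{every} }S\subseteq[n].
    \label{eq:local}
  \end{equation}
  If $|S|\leq\alpha n$, this follows from~\eqref{eq:expand}. Otherwise the
  left side is at most $\dc|N(U)|\leq\dv\dc|U|\leq\alpha n<|S|$.

  Consider the level sets $S_t\defeq\{i:\omega_i>t\}$ for $0\leq t\leq1$. The
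  number $c_j(S_t)$ equals $|S_t\cap N(j)|$, reduced by one exactly when
  $t<\max_{i\in N(j)}\omega_i$. So by~\eqref{eq:check},
  \[
    \int_0^1c_j(S_t)\,dt
    =\vomega(N(j))-\max_{i\in N(j)}\omega_i
    \geq\tfrac12\,\vomega(N(j)).
  \]
  Each node of $U$ has all its $\dv$ checks in $N(U)$. Hence
  \begin{equation}
    \dv\,\vomega(U)
    \leq\!\!\sum_{j\in N(U)}\!\!\vomega(N(j))
    \leq2\int_0^1\!\!\sum_{j\in N(U)}\!\!c_j(S_t)\,dt.
    \label{eq:chain}
  \end{equation}
  By~\eqref{eq:local}, the right side is at most
  $2\kappa\int_0^1|S_t|\,dt=2\kappa\|\vomega\|_1$.
\end{IEEEproof}

To prove Th.~\ref{th:main}, take the graphs of Prop.~\ref{prop:exist} with
$\kappa=2$. Their codes have rate at least $1-\dv/\dc\geq r$. Put
\[
  \rho\defeq\frac{\alpha}{\dv\dc},\quad
  w\defeq\min\{W,\tfrac12\},\quad
  U\defeq\{i:\bar x_iz_i<-\tfrac12\}.
\]
Since $\muT$ is odd, $\gamma_i=\muT(1+\bar x_iz_i)$. Thus $\gamma_i\geq w$
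outside $U$, and thresholding ensures $\gamma_i\geq-W$ on $U$. Every
$\vomega\in\cP$ therefore satisfies
\begin{equation}
  \sum_i\gamma_i\omega_i\geq w\,\|\vomega\|_1-(w+W)\,\vomega(U).
  \label{eq:cost}
\end{equation}
The hypothesis on $\dv$ says that $4/\dv<w/(w+W)$. If $|U|\leq\rho n$, then
Prop.~\ref{prop:key} makes the right side of~\eqref{eq:cost} positive for
$\vomega\neq\mathbf0$, and the decoder succeeds by~\eqref{eq:success}.

Finally, the positions fall into $U$ independently, each with probability
$p\leq\exp(-1/(8\sigma^2))$ by the Gaussian tail bound. A union bound over the
subsets of $[n]$ with more than $\rho n$ elements gives
\begin{equation}
  P_W(n)\leq\Pr\big(|U|>\rho n\big)\leq2^np^{\rho n}.
  \label{eq:tail}
\end{equation}
This yields~\eqref{eq:bound} and completes the proof.

\section{Proof of Theorem~\ref{th:half}}
\label{sec:proof2}

Now~\eqref{eq:expand} holds with $\kappa\defeq(1-\delta)\dv$. Put
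$M\defeq\lceil\dv\dc/\kappa\rceil$. For $\vomega\in\cP$ and $k\in[n]$, let
$f(k)$ be the sum of the $k$ largest entries of $\vomega$. The level sets are
initial segments of the decreasing order, so
\[
  f(k)=\int_0^1\min\{|S_t|,k\}\,dt.
\]

Suppose that $Mk\leq\alpha n$, and let $U$ be the positions of the $k$ largest
entries. In place of~\eqref{eq:local} we have
\[
  \sum_{j\in N(U)}c_j(S)\leq\kappa\min\{|S|,Mk\}
  \quad\text{for every }S\subseteq[n].
\]
For $|S|\leq Mk$ this follows from~\eqref{eq:expand}. For larger $S$, the left
side is at most $\dv\dc k\leq\kappa Mk$. Inequality~\eqref{eq:chain} used only
regularity and~\eqref{eq:check}, so it still applies and gives
\begin{equation}
  f(k)\leq(2-2\delta)\,f(Mk).
  \label{eq:step}
\end{equation}

Let $\varepsilon>0$. Since $2-2\delta<1$, there is an integer $\ell\geq1$ with
$(2-2\delta)^\ell\leq\varepsilon$. Put $\rho(\varepsilon)\defeq\alpha
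M^{-\ell}$. For $1\leq k\leq\rho(\varepsilon)n$, applying~\eqref{eq:step} to
$k,Mk,\ldots,M^{\ell-1}k$ gives $f(k)\leq\varepsilon f(M^\ell k)$. Hence, for
all $\vomega\in\cP$ and all $U\subseteq[n]$,
\begin{equation}
  |U|\leq\rho(\varepsilon)\,n
  \quad\Longrightarrow\quad
  \vomega(U)\leq\varepsilon\,\|\vomega\|_1.
  \label{eq:spread}
\end{equation}
(Amplification over successive scales also appears, in other forms,
in~\cite{GLR} and~\cite{BA}.)

For part~(a), take $\rho_0\defeq\rho(1/3)$ and let $U$ be the set of flipped
positions. Then $\gamma_i=-1$ on $U$ and $\gamma_i=+1$ elsewhere.
By~\eqref{eq:spread},
$\sum_i\gamma_i\omega_i=\|\vomega\|_1-2\vomega(U)\geq\|\vomega\|_1/3$, so
\eqref{eq:success} holds.

For part~(b), define $w$ and $U$ as at the end of Sec.~\ref{sec:proof1}, and
take $\rho\defeq\rho(\varepsilon)$ with $\varepsilon\defeq w/(2(w+W))$. By
\eqref{eq:cost} and~\eqref{eq:spread}, the decoder succeeds whenever
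$|U|\leq\rho n$, so~\eqref{eq:tail} holds as before.

For the last assertion, apply Prop.~\ref{prop:exist} with $\kappa=4/3$. When
$\dv\geq3$, it gives the expansion parameter
$\delta=1-4/(3\dv)\geq5/9>1/2$.

\end{document}
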